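\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.8in]{geometry}
\usepackage{enumitem}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{re}[tm]{Remark}
\newtheorem{ex}[tm]{Example}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbf U}
\newcommand{\bc}{\mathbf c}
\newcommand{\F}{\mathcal F}
\newcommand{\Om}{\mathbf\Omega}
\newcommand{\td}{\operatorname{td}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[When is McDiarmid enough?]{When is McDiarmid enough? Graph-dependent variables as Lipschitz images of independent ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bounded difference inequality for forest-dependent variables looks like McDiarmid's inequality with one independent variable per edge. We ask whether a change of variables explains this. For a single statistic it does, up to constants: a Lipschitz function of $n$ forest-dependent variables, with equal coefficients, has exactly the law of a Lipschitz function of $O(n)$ independent variables. For the whole vector it does not, and we determine the loss exactly for every graph. The optimal Lipschitz constant is the treedepth. For $m$-dependent sequences, the best denominator that a change of variables can give in McDiarmid's inequality is $(4+o(1))mn\log_2(n/m)$, whereas coupling gives $4mn$.
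\end{abstract}

\maketitle

\section{Introduction}

A concentration inequality for dependent variables can be proved by working with the dependence directly, usually through couplings. It can also be proved by writing the variables as a Lipschitz function of independent ones. The second method gives more, because it transfers every inequality known for Lipschitz functions of independent variables. In Euclidean space its main tool is Caffarelli's contraction theorem \cite{Caf}. This note determines what it can achieve under graph-dependence.

Throughout, $[n]=\{1,\ldots,n\}$, and $G$ is a simple graph on $V=[n]$. Random variables take values in Polish spaces, all maps are Borel, and $\Om=\prod_{v\in V}\Omega_v$. For $S\subseteq V$ we write $\X_S=(X_v)_{v\in S}$, and $G[S]$ is the induced subgraph. A nonempty set $S$ is connected if $G[S]$ is. Given $\bc\in\R_+^n$, put $\bc(S)=\sum_{v\in S}c_v$.

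\begin{df}[$\bc$-Lipschitz]
A function $f:\Om\to\R$ is $\bc$-Lipschitz if $|f(x)-f(y)|\le \bc(\{v:x_v\ne y_v\})$ for all $x,y$. When all the coefficients equal $c$, we call $f$ $c$-Lipschitz.
\end{df}

\begin{df}[Dependency graph]
A random vector $\X$ is $G$-dependent if $\X_S$ and $\X_T$ are independent whenever $S,T\subseteq V$ are disjoint and no edge joins them.
\end{df}

For independent coordinates, McDiarmid's inequality \cite{McD} states that
\begin{equation}\label{tail}
\P\big(f(\X)-\E f(\X)\ge t\big)\le \exp(-2t^2/D)\qquad(t>0)
\end{equation}
with denominator $D=\|\bc\|_2^2$. Janson \cite{Jan} extended this to sums of $G$-dependent variables, at the cost of multiplying $D$ by the fractional chromatic number. On forests, arbitrary Lipschitz functions are allowed.

\begin{tm}[\cite{ZLWW,Zhang}]\label{zhang}
If $G$ is a forest with trees $T_1,\ldots,T_k$, the vector $\X$ is $G$-dependent and $f$ is $\bc$-Lipschitz, then \eqref{tail} holds with
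\[
D=\sum_{i=1}^k\min_{v\in T_i}c_v^2+\sum_{\{u,v\}\in E(G)}(c_u+c_v)^2 .
\]
\end{tm}

This is precisely what McDiarmid's inequality would give if $\X$ were generated by one independent variable for each edge and each root, with every variable affecting only its own vertices. The proof in \cite{Zhang} constructs couplings that behave in this way, one coupling at a time. We ask whether such couplings can be assembled into a single map.

\begin{df}[Representation]
A representation of $\X$ consists of finitely many independent inputs $\U=(U_1,\ldots,U_N)$ and a map $\Phi$ such that $\Phi(\U)$ has the law of $\X$. A map $\Phi$ into $\Om$ is $k$-Lipschitz if changing one input changes at most $k$ coordinates of the output.
\end{df}

Is every forest-dependent vector an $O(1)$-Lipschitz image of independent variables? If not, does each Lipschitz statistic have such a representation of its own? We have not found either question in the literature. We answer the first negatively and the second, for equal coefficients, positively.

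The closest earlier results concern maps in which each output reads a prescribed set of inputs. Aaronson, Gilat, Keane and de Valk \cite{AGKV} found $1$-dependent sequences that are not $2$-block factors. Burton, Goulet and Meester \cite{BGM} and Holroyd and Liggett \cite{HL} found ones that are not block factors of any length. Fritz \cite{Fritz} showed, through Bell's theorem, that a vector whose dependency graph is the four-vertex path need not be a function of independent edge variables; see also Evans \cite{Evans}. These results do not rule out a Lipschitz representation. Unlike a block factor or a read-$k$ family \cite{GLSS}, a Lipschitz map may let every output depend on every input, and the coordinates that an input changes may vary with the values of all the inputs.

\section{Results}

We treat first a single statistic, then the whole vector on an arbitrary graph, and finally $m$-dependent sequences.

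\subsection{Representing one statistic under forest-dependence}

\begin{tm}\label{scalar}
Let $G$ be a forest on $n$ vertices, let $\X$ be $G$-dependent, and let $f:\Om\to\R$ be $c$-Lipschitz. There is an $8c$-Lipschitz function $F:[0,1]^{146n}\to\R$ such that $F(\U)$ has the same law as $f(\X)$, where the entries of $\U$ are independent and uniform.
\end{tm}

\begin{re}
The equality of laws is exact, however rare the extreme values of $f(\X)$ are. Grouping the inputs into $n$ blocks shows that, up to an absolute scaling factor, Lipschitz functions of $n$ forest-dependent variables and of $n$ independent variables have the same possible laws. We have not optimized the constants, and the theorem does not improve those of Theorem \ref{zhang}.
\end{re}

\subsection{Representing the whole vector via elimination covers}

The function $F$ above is built for one $f$. We now look for a map that serves all $f$ at once, using the following notions.

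\begin{enumerate}[label=(\alph*)]
\item An \emph{elimination forest} of $G$ is obtained by choosing a root in each component, deleting it, and attaching below it an elimination forest of what remains of that component. The \emph{root path} of $v$ consists of $v$ and its ancestors. Its size is the \emph{depth} of $v$.
\item A finite family $(S_j)$ of vertex sets is an \emph{elimination cover} of $G$ if, for some elimination forest, every root path is contained in some $S_j$.
\item Taking minima over elimination covers, let
\[
\td(G)=\min\max_j|S_j|,\qquad R(G,\bc)=\min\sum_j\bc(S_j)^2 .
\]
\end{enumerate}
The first quantity is the treedepth of $G$ \cite{NO}.

Given $\Phi$ and $\U$, let $\U'$ be an independent copy of $\U$, and let $\U^{(j)}$ be $\U$ with $U_j$ replaced by $U_j'$. The \emph{change sets} of $\Phi$ are the random sets
\[
C_j=\{v:\Phi_v(\U)\ne\Phi_v(\U^{(j)})\}.
\]
Part (i) below is the usual sampling along separators. Part (ii) says that nothing better is possible, even at a typical point and even if errors are allowed.

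\begin{tm}\label{vector}
Let $G$ be any graph.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $(S_j)_{j\in[N]}$ is an elimination cover, then every $G$-dependent vector has a representation with $N$ inputs in which changing the $j$-th input changes only coordinates in $S_j$.
\item There is a $G$-dependent vector $\X^*$ with the following property. Take any finite family $\U$ of independent inputs, any map $\Phi$ into the state space of $\X^*$, and any coupling of $\U$ with $\X^*$. Put $W=\{v:\Phi_v(\U)=X_v^*\}$. Then almost surely $(C_j\cap W)_j$ is an elimination cover of $G[W]$.
\end{enumerate}
\end{tm}

Let $b_j$ be the supremum of $\bc(\{v:\Phi_v(u)\ne\Phi_v(u')\})$ over points $u,u'$ that differ only in the $j$-th input. This is the least $j$-th Lipschitz coefficient valid for $f\circ\Phi$ for all $\bc$-Lipschitz $f$. Thus a representation gives \eqref{tail} with $D=\sum_jb_j^2$. Through the Efron--Stein inequality it also gives $\operatorname{Var}f(\X)\le\frac12\sum_j\E[\bc(C_j)^2]$.

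\begin{co}\label{exact}
For the vector $\X^*$ the following hold. In each case the stated value is an upper bound for every other $G$-dependent vector.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The least Lipschitz constant of a representation is $\td(G)$. If $\Phi$ is $k$-Lipschitz with $k<\td(G)$, the laws of $\Phi(\U)$ and $\X^*$ are mutually singular.
\item The minima of $\sum_jb_j^2$ and of $\sum_j\E[\bc(C_j)^2]$ over all representations both equal $R(G,\bc)$.
\item The least expected Hamming distance between $\X^*$ and a $k$-Lipschitz image of independent variables, over all maps and couplings, is $\min\{|B|:\td(G-B)\le k\}$.
\end{enumerate}
\end{co}

\begin{proof}
The upper bounds follow from Theorem \ref{vector}(i). For (iii), apply it to $G-B$ and make the coordinates in $B$ constant.

For a representation we may couple so that $W=V$. Then $(C_j)$ is almost surely an elimination cover, which gives the lower bounds in (i) and (ii). For any $k$-Lipschitz map and any coupling, $\td(G[W])\le k$ almost surely, which gives (iii). If the two laws were not singular, a maximal coupling would have $W=V$ with positive probability, so $k\ge\td(G)$.
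\end{proof}

\begin{ex}
The path on $n$ vertices has treedepth $\lceil\log_2(n+1)\rceil$, so no absolute Lipschitz constant suffices for forests. On this path, the best $k$-Lipschitz approximation of $\X^*$ gets exactly $\lfloor n/2^k\rfloor$ coordinates wrong.
\end{ex}

\subsubsection{Finite state spaces}

The coordinates of $\X^*$ have no atoms. For a bounded number of inputs, finite state spaces suffice.

\begin{tm}\label{finite}
For every $G$ and $N$ there is a finite-valued $G$-dependent vector such that every representation with at most $N$ inputs has Lipschitz constant at least $\td(G)$ and satisfies $\sum_jb_j^2\ge R(G,\bc)$ for all $\bc$.
\end{tm}

\begin{re}\label{many}
For $\bc=\mathbf 1$, each input that affects the output contributes at least $1$ to $\sum_jb_j^2$, and $R(G,\mathbf 1)\le n^2$. Hence the vector obtained for $N=n^2$ satisfies $\sum_jb_j^2\ge R(G,\mathbf 1)$ with any number of inputs.

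For the Lipschitz constant alone, the bound on $N$ is essential: every finite-valued forest-dependent vector has a $2$-Lipschitz representation with sufficiently many inputs. We prove this at the end of Section \ref{proofs}. It has no analogue for maps with prescribed reading sets, where inputs with the same readers can be merged.
\end{re}

\subsection{Representations under local dependence}

A sequence $(X_1,\ldots,X_n)$ is $m$-dependent exactly when it is $D_{n,m}$-dependent, where $D_{n,m}$ joins distinct integers at distance at most $m$. For $1$-Lipschitz functions and $m\mid n$, inequality \eqref{tail} holds with $D\le4mn$ \cite{Paulin,Zhang}. Blocks of $m$ consecutive variables have a path as their dependency graph. So Theorem \ref{scalar} represents each such statistic with $146\lceil n/m\rceil$ inputs and coefficients $8m$, which gives a denominator of the same order. A representation of the whole sequence loses a logarithm.

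\begin{co}\label{mdep}
For every $m\ge1$ there is a stationary $m$-dependent sequence whose first $n$ terms satisfy Theorem \ref{vector}\textup{(ii)} for $D_{n,m}$, for every $n$. Moreover, as $n/m\to\infty$,
\[
\td(D_{n,m})=m\log_2\frac nm+O(m),\qquad R(D_{n,m},\mathbf 1)=(4+o(1))\,mn\log_2\frac nm .
\]
\end{co}

\begin{proof}
The stationary sequence is constructed in the proof of Theorem \ref{vector}. Put $L=\log_2(n/m)$.

For the upper bounds, place $r-1$ separators, each of $m$ consecutive vertices, so that they leave $r$ possibly empty intervals of size at most $\lceil n/r\rceil$. Eliminate a middle separator, and recurse on both sides. Each interval, together with the separators above it, forms a set of size at most $\lceil n/r\rceil+m\lceil\log_2r\rceil$. These $r$ sets are an elimination cover. Take $r=\lceil n/m\rceil$ for $\td$, and $r=\lceil n/(mL)\rceil$ for $R$.

For the lower bounds, fix an elimination forest. The vertices of the subtree at $v$ form a connected set, so consecutive ones differ by at most $m$. Hence $v$ has at most two children. If it has two, then its predecessor $a$ and successor $b$ in that set satisfy $b-a>m$. Every integer in the gap $(a,b)$ other than $v$ is adjacent to $v$ and lies outside the subtree, so it is an ancestor of $v$. The gap of any descendant with two children lies to one side of $(a,b)$. Thus the gaps along a root path are disjoint, and each contains at least $m$ vertices of that path.

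It follows that a vertex of depth $d$ has at most $\lfloor(d-1)/m\rfloor$ proper ancestors with two children. So there are at most $2^{\lfloor(d-1)/m\rfloor}$ vertices of depth $d$, and fewer than $m2^\ell$ of depth at most $m\ell$. Taking $\ell=\lfloor L\rfloor$ bounds the treedepth from below.

Given a cover $(S_j)$ of this forest, assign each vertex of depth greater than $m\ell$ to a set containing its root path. If $S_j$ receives $n_j>0$ vertices, then $|S_j|^2\ge(m\ell+n_j)^2\ge4m\ell n_j$. Therefore
\[
\sum_j|S_j|^2\ge4m\ell\,(n-m2^\ell),
\]
and $\ell=\lfloor L-\log_2L\rfloor$ completes the proof.
\end{proof}

\section{Proofs}\label{proofs}

We first describe the two arguments. For Theorem \ref{scalar}, we show that the distribution function of $f(\X)$ must grow quickly (Lemma \ref{growth}). Events defined by order statistics grow more slowly when one input may be changed (Lemma \ref{order}), so they can serve as the level sets of $F$. For Theorem \ref{vector}(ii), we distribute the information of each connected set among its vertices. On a suitable cube of inputs, one vertex of the set must then react to every input that this information depends on (Lemma \ref{cube}). These vertices become the roots of an elimination forest.

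\subsection{One statistic}

We may assume that $c>0$ and that $0$ is a median of $Z=f(\X)/(2c)$. Root each tree, and number the vertices so that every vertex comes after its descendants. Let $e_j$ consist of $j$ and its parent, if it has one. Put $\F_j=\sigma(\X_{[j]})$. The following observation is from \cite[Lemma 3.2]{Zhang}.

\begin{lm}\label{expose}
The conditional law of $\X_{V\setminus e_j}$ given $\F_j$ equals its conditional law given $\F_{j-1}$.
\end{lm}

\begin{proof}
Let $T\subseteq[j]$ be the subtree at $j$. No edge joins $T$ to $V\setminus(T\cup e_j)$, so the corresponding vectors are independent. Hence the law of $\X_{V\setminus([j]\cup e_j)}$ given $\F_j$ depends only on $\X_{[j]\setminus T}$, which is $\F_{j-1}$-measurable.
\end{proof}

Write $H(t)=\P(Z<t)$. For $0<x\le1/2$ define
\[
\psi(x)=\max\Big\{\frac Ln,\ \frac13\sqrt{\frac Ln}\Big\},\qquad\text{where }L=\log\frac1x .
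\]
The next lemma is a martingale form of isoperimetric estimates familiar for product measures. Its two parts correspond to the Loomis--Whitney inequality and to Bobkov's inequality \cite{Bob}.

\begin{lm}\label{growth}
If $H(t)>0$, then $H(t+n)=1$. If in addition $H(t+1)\le1/2$, then $H(t+2)\ge H(t)e^{\psi(H(t))}$.
\end{lm}

\begin{proof}
Let $H_j(s)=\P(Z<s\mid\F_j)$. Let $Z_j$ be the infimum of the support of the conditional law of $Z$ given $\X_{V\setminus e_j}$. Since $|e_j|\le2$, we have $Z_j\le Z\le Z_j+1$ almost surely. By Lemma \ref{expose}, $\P(Z_j<s\mid\F_j)=\P(Z_j<s\mid\F_{j-1})$. Consequently
\begin{equation}\label{inter}
H_{j-1}(s-1)\le\P(Z_j<s-1\mid\F_{j-1})\le H_j(s)\le\P(Z_j<s\mid\F_{j-1})\le H_{j-1}(s+1).
\end{equation}
Iterating the upper bound gives $\mathbf 1_{\{Z<t\}}\le H(t+n)$ almost surely, which is the first claim.

Fix $s$ with $H(s)>0$, and put $x_j=H_j(s)$ and $y_j=H_j(s+1)$. Let $\mathbb Q=\P(\,\cdot\mid Z<s)$, whose density on $\F_j$ is $x_j/x_0$. Under $\mathbb Q$, all the $x_j$ are positive and $x_n=1$. By \eqref{inter} and the inequality of the means,
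\[
x_0^{-1/n}=\Big(\prod_{j=1}^n\frac{x_j}{x_{j-1}}\Big)^{1/n}\le\frac1n\sum_{j=1}^n\frac{y_{j-1}}{x_{j-1}}.
\]
Each ratio on the right has $\mathbb Q$-expectation at most $y_0/x_0$. Thus
\begin{equation}\label{LW}
H(s+1)\ge H(s)^{1-1/n}.
\end{equation}

Now suppose also that $x_0\le1/2$. Consider the nonnegative martingale $\delta_j=H_j(s+1)-H_j(s-1)$, and take any $\eta>2\delta_0/x_0$. Let $\tau$ be the first $j<n$ with $\delta_j>\eta x_j$, and let $\tau=n$ if there is none. By optional stopping,
\[
\E[x_\tau;\tau<n]\le\delta_0/\eta\le x_0/2 .
\]
Since $\E x_\tau=x_0$ and $x_n\in\{0,1\}$, it follows that $\E x_\tau^3\ge x_0/2$.

On $\{\tau\ge j,\ x_{j-1}>0\}$, the variable $\Delta=x_j/x_{j-1}-1$ has conditional mean zero. By \eqref{inter} it lies in an $\F_{j-1}$-measurable interval of length at most $\eta$. Hoeffding's lemma gives
\[
\E[(1+\Delta)^3\mid\F_{j-1}]\le\E[e^{3\Delta}\mid\F_{j-1}]\le e^{9\eta^2/8}.
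\]
If $x_{j-1}=0$, then $x_j=0$. Hence $x_0/2\le x_0^3e^{9n\eta^2/8}$. As $x_0\le1/2$, this implies $\log(1/x_0)\le9n\eta^2/8$. Letting $\eta$ decrease to $2\delta_0/x_0$, we obtain
\begin{equation}\label{gauss}
H(s+1)-H(s-1)\ge H(s)\sqrt{\frac{2\log(1/H(s))}{9n}} .
\end{equation}

Put $L=\log(1/H(t))$. Inequality \eqref{LW} at $s=t$ gives $H(t+2)\ge H(t)e^{L/n}$, which suffices if $L\ge n$. The function $h\sqrt{\log(1/h)}$ increases on $(0,1/2]$, so \eqref{gauss} at $s=t+1$ gives $H(t+2)\ge H(t)(1+z)$ with $z=\sqrt{2L/(9n)}$. If $L<n$, then $z<1/2$ and $\log(1+z)\ge\frac34z\ge\frac13\sqrt{L/n}$.
\end{proof}

Let $U_{(1)}\le\cdots\le U_{(K)}$ be the order statistics of $K$ independent uniform variables. The events $\{U_{(a)}<p\}$ also appear in Harper's study of isoperimetry in Hamming graphs \cite{Harper}.

\begin{lm}\label{order}
Let $a,b\ge72n$ be integers with $a+b=K$. If $x=\P(U_{(a+1)}<p)$ lies in $(0,1/2]$, then $\P(U_{(a)}<p)\le xe^{\psi(x)}$.
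\end{lm}

\begin{proof}
The density of $U_{(a)}$ relative to that of $U_{(a+1)}$ is $\rho(s)=a(1-s)/(bs)$. For an integer $1\le\alpha\le36n$, the beta integral gives
\[
\E\,\rho(U_{(a+1)})^\alpha=\prod_{i=0}^{\alpha-1}\frac{1+i/b}{1-i/a}\le\exp\Big(\sum_{i=0}^{\alpha-1}\frac{3i}{72n}\Big)\le\exp\Big(\frac{\alpha^2}{48n}\Big).
\]
By H\"older's inequality, with $L=\log(1/x)$,
\[
\log\frac{\P(U_{(a)}<p)}{x}\le\frac L\alpha+\frac{\alpha}{48n}.
\]
If $L>n$, take $\alpha=2n$; the right side is then at most $L/n$. Otherwise take $\alpha=\lceil6\sqrt{Ln}\rceil\le6n$. Since $L\ge\log2$, we have $\alpha\le8\sqrt{Ln}$, and each term is at most $\frac16\sqrt{L/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
Let $r=73n$ and $K=2r-1$. For $k\ge0$ put $h_k=H(-2k)\le1/2$. By Lemma \ref{growth}, $h_k>0$ forces $k<n/2$. For such $k$ choose $p_k$ so that
\[
E_k^-=\{u\in[0,1]^K:u_{(r+k)}<p_k\}
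\]
has measure $h_k$. For all other $k$ let $E_k^-=\emptyset$. By the symmetry of $U_{(r)}$, we have $p_0\le1/2$ whenever it is defined.

Suppose that $k\ge1$ and $h_k>0$. Lemma \ref{order} with $a=r+k-1$ and $b=r-k$, followed by Lemma \ref{growth}, gives
\[
\P(U_{(r+k-1)}<p_k)\le h_ke^{\psi(h_k)}\le h_{k-1}.
\]
Hence $p_k\le p_{k-1}$. So every point that differs from a point of $E_k^-$ in at most one coordinate belongs to $E_{k-1}^-$.

Applying the same construction to $-Z$ and the coordinates $1-u_i$ gives sets $E_k^+$ of measure $\P(Z>2k)$ with the same property. We have $u_{(r)}<1/2$ on $E_0^-$ and $u_{(r)}>1/2$ on $E_0^+$, so these two sets are disjoint. Define
\[
\kappa(u)=\#\{k:u\in E_k^+\}-\#\{k:u\in E_k^-\}.
\]
Let $I_0=\{0\}$, and for $i\ge1$ let $I_i=(2i-2,2i]$ and $I_{-i}=-I_i$. Then $\{\kappa=i\}$ has measure $\P(Z\in I_i)$. Changing one coordinate either changes $\kappa$ by at most $1$, or moves it between $-1$ and $1$. In both cases the two corresponding intervals lie in a common interval of length $4$.

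Use one further input $u_0$. Let $F(u_0,u)/(2c)$ be the $u_0$-quantile of $Z$ conditioned on $Z\in I_{\kappa(u)}$, taken in the closure of that interval. If the conditioning event is null, use any point of the interval. Then $F$ has $K+1=146n$ inputs, is $8c$-Lipschitz, and has the required law.
\end{proof}

\subsection{The whole vector}

\begin{proof}[Proof of Theorem \ref{vector}\textup{(i)}]
Fix an elimination forest covered by $(S_j)$, and give each vertex an independent uniform variable $\xi_v$. Working upwards, use $\xi_v$ to sample $X_v$ from its conditional law given its proper descendants. Subtrees at distinct children of a vertex, or at distinct roots, are pairwise non-adjacent. Their variables are therefore mutually independent, both in $\X$ and in the construction. By induction the construction has the law of $\X$.

Changing $\xi_v$ affects only the root path of $v$. Assign $v$ to an index $j$ for which $S_j$ contains this path, and let $U_j$ collect the variables assigned to $j$.
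\end{proof}

We now construct $\X^*$. It superposes parity boxes of the kind introduced by Popescu and Rohrlich \cite{PR}, in the multipartite form considered by Barrett and Pironio \cite{BP}, with one box for each connected set.

Let $\Gamma=\mathbb F_2^{\mathbb N}$, with its uniform measure. For a connected set $I$, let $h_I:[0,1]^I\to\Gamma$ list the indicators of the members of a countable base of $[0,1]^I$. A point can be separated from finitely many others by a member of the base. Hence the vectors $h_I(a)$, for distinct $a$, are linearly independent over $\mathbb F_2$.

Let $(A_v)_{v\in V}$ be independent and uniform on $[0,1]$. Given these, and independently for each connected $I$, choose $(Y_{I,v})_{v\in I}\in\Gamma^I$ uniformly subject to
\begin{equation}\label{check}
\sum_{v\in I}Y_{I,v}=h_I(\mathbf A_I).
\end{equation}
Put $X_v^*=\big(A_v,(Y_{I,v})_{I\ni v}\big)$.

\begin{lm}\label{dep}
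The vector $\X^*$ is $G$-dependent.
\end{lm}

\begin{proof}
Let $S,T$ be disjoint and non-adjacent, and condition on $\mathbf A$. If $I\not\subseteq S\cup T$, the variables $Y_{I,v}$ with $v\in I\cap(S\cup T)$ are independent and uniform. If $I\subseteq S\cup T$, then $I$ lies within $S$ or within $T$, because it is connected. So $\X_S^*$ and $\X_T^*$ are conditionally independent, with conditional laws that depend only on $\mathbf A_S$ and $\mathbf A_T$ respectively. These two vectors are independent.
\end{proof}

For $x\in\Om$ write $x_v=(a_v,(y_{I,v})_{I\ni v})$. Call $x$ \emph{valid on $W$} if it satisfies \eqref{check} for every connected $I\subseteq W$. Call a function $g$ on $\{0,1\}^N$ \emph{canonical} if there is a set $J(g)\subseteq[N]$ such that $g(\omega)=g(\omega')$ exactly when $\omega$ and $\omega'$ agree on $J(g)$.

\begin{lm}\label{cube}
Let $x:\{0,1\}^N\to\Om$ be valid on $W$ at every point. Suppose that, for each $v\in W$, the functions $x_v$ and $a_v$ are canonical and $a_v$ is not constant. Then the sets $\{v\in W:j\in J(x_v)\}$, $j\in[N]$, form an elimination cover of $G[W]$.
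\end{lm}

\begin{proof}
Fix a connected $I\subseteq W$ and put $J_I=\bigcup_{w\in I}J(a_w)$. Let $Q$ be the face of the cube on which all coordinates outside $J_I$ vanish. The map $a_I$ is injective on $Q$, so by linear independence
\[
\sum_{v\in I}\sum_{\omega\in Q}y_{I,v}(\omega)=\sum_{\omega\in Q}h_I(a_I(\omega))\ne0 .
\]
Choose $v\in I$ whose inner sum is nonzero. If some $j\in J_I$ were not in $J(x_v)$, the terms of that sum would cancel in pairs along direction $j$. Hence $J(x_v)\supseteq J_I$.

Build an elimination forest of $G[W]$ by choosing such a vertex as the root of each connected set that arises. Given $w\in W$, pick $j\in J(a_w)$, which is possible because $a_w$ is not constant. Every $v$ on the root path of $w$ was chosen as the root of a set containing $w$. Therefore $j\in J(x_v)$ for all these $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vector}\textup{(ii)}]
Write $a_v(u)$ for the first component of $\Phi_v(u)$. For a fixed $B\subseteq V$, let $E_B$ be the set of points $u$ such that $\Phi(u)$ is valid on $B$ and, for each $v\in B$, the value $a_v(u)$ is not an atom of the law of $a_v(\U)$. That law has countably many atoms, and $A_v$ is uniform. So under any coupling, $\U\in E_W$ almost surely. It therefore suffices to fix $B$ and show that $(C_j\cap B)_j$ is an elimination cover of $G[B]$ almost surely on $\{\U\in E_B\}$.

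\smallskip\noindent
\textbf{Step 1: a countable partition.}
Let $g$ be one of the functions $a_v$ or $\Phi_v$, regarded as real-valued through a Borel injection. Let $u^{(j)}$ denote $u$ with its $j$-th input resampled. Consider the open interval
\[
\Big(\P\big(g(u^{(j)})<g(u)\big),\ \P\big(g(u^{(j)})\le g(u)\big)\Big).
\]
Let $\lambda_{g,j}(u)$ be the first rational in this interval, in a fixed enumeration, and let $\lambda_{g,j}(u)=*$ if the interval is empty. This label is measurable, and it has two properties.
\begin{enumerate}[label=(L\arabic*)]
\item If two points differ only in input $j$ and have the same rational label $\lambda_{g,j}$, then $g$ agrees at them. Indeed, distinct values of $g$ on such a line give disjoint intervals.
\item We have $\lambda_{g,j}(u)=*$ exactly when $g(u^{(j)})\ne g(u)$ almost surely.
\end{enumerate}
The labels divide $E_B$ into countably many cells. We may discard the null cells. Fix a cell $E$ of positive probability.

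\smallskip\noindent
\textbf{Step 2: a canonical cube in the cell.}
Take independent copies $\U^0,\U^1$ of $\U$, and put $\U^\omega=(U_j^{\omega_j})_j$ for $\omega\in\{0,1\}^N$. Applying the Cauchy--Schwarz inequality once in each coordinate, as in the box argument of Erd\H os \cite{Erd}, gives
\[
\P(\U^\omega\in E\text{ for all }\omega)\ge\P(\U\in E)^{2^N}>0 .
\]

If $\omega_j\ne\omega_j'$, then
\begin{equation}\label{null}
\P\big(\lambda_{g,j}(\U^\omega)=*,\ g(\U^\omega)=g(\U^{\omega'})\big)=0 .
\end{equation}
To see this, condition on all variables except $U_j^{\omega_j}$. This fixes the value $z=g(\U^{\omega'})$, while $\U^\omega$ ranges over a line in direction $j$. If $\{g=z\}$ has positive probability on this line, none of its points has label $*$. Otherwise it is null. This proves \eqref{null}. Also, $\U^0$ and $\U^1$ are independent, so for $v\in B$,
\begin{equation}\label{null2}
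\P\big(\U^0\in E_B,\ a_v(\U^0)=a_v(\U^1)\big)=0 .
\end{equation}

Choose a realization $(u^\omega)$ that lies entirely in $E$ and avoids the finitely many null events \eqref{null} and \eqref{null2}. On this cube each $g$ is canonical, with
\[
J(g)=\{j:\lambda_{g,j}=*\text{ on }E\}.
\]
Indeed, by (L1) it is constant along edges in all other directions, and by \eqref{null} it separates any two corners that differ on $J(g)$. By \eqref{null2}, $a_v$ is not constant for $v\in B$.

\smallskip\noindent
\textbf{Step 3: conclusion.}
By Lemma \ref{cube}, the sets $\{v\in B:\lambda_{\Phi_v,j}=*\text{ on }E\}$ form an elimination cover of $G[B]$. By (L2), the $j$-th set is contained in $C_j$ almost surely on $\{\U\in E\}$. This proves (ii).

For Corollary \ref{mdep}, carry out the construction on $\mathbb Z$, joining integers at distance at most $m$ and using all finite connected sets $I$. Choose $h_I$ to depend only on $|I|$, with its arguments in increasing order, and index the components of $X_v^*$ by the translates $I-v$. The resulting sequence is stationary, and it is $m$-dependent by the proof of Lemma \ref{dep}. Steps 1--3 used only \eqref{check} and the uniformity of each $A_v$, so they apply to every initial segment.
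\end{proof}

\subsection{Finite state spaces}

We use the finite canonical Ramsey theorem of Erd\H os and Rado \cite{ER}. It states that for all $N$ and $s$ there is an $M$ with the following property. For every function on the $N$-subsets of $[M]$, there are an $s$-set $B\subseteq[M]$ and a set $J\subseteq[N]$ such that two $N$-subsets of $B$, listed increasingly, have the same value exactly when they agree in the positions in $J$. By repeated application, a large enough $M=M(N,n)$ provides one set $B$ of size $2N$ that works for $2n$ given functions, each with its own $J$.

\begin{proof}[Proof of Theorem \ref{finite}]
Take this $M$ and an integer $q>nM^{2N}$. In the construction of $\X^*$, make the $A_v$ uniform on $[q]$, and let $h_I(a)$ be the basis vector indexed by $a$ in $\mathbb F_2^{[q]^I}$. Lemmas \ref{dep} and \ref{cube} remain valid.

Given a representation, add unused inputs so that there are exactly $N$. Sample $M$ independent copies of each input, forming a grid indexed by $[M]^N$. Almost surely $\Phi$ is valid on $V$ at every grid point. Two grid points whose indices differ in every position are independent, so they have the same $a_v$ with probability $1/q$. By the choice of $q$, there is a valid grid on which this never happens, for any $v$.

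Identify $\{i_1<\cdots<i_N\}$ with the grid point of index $(i_1,\ldots,i_N)$, and apply the canonical theorem to the functions $a_v$ and $\Phi_v$. Splitting $B$ into $N$ consecutive pairs gives a cube satisfying the hypotheses of Lemma \ref{cube} with $W=V$. Along an edge of this cube in direction $j$, exactly the coordinates $v$ with $j\in J(\Phi_v)$ change. These sets form an elimination cover, which gives both bounds.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{many}]
Number the forest as in Lemma \ref{expose}. Let $x,y$ be points of positive probability that agree on $[j-1]$. By that lemma, there is a point of positive probability that agrees with $y$ on $[j]$ and with $x$ outside $e_j$. So the support is connected by moves that change at most two coordinates.

Choose a walk $x^1,\ldots,x^s$ of such moves that visits the whole support. Divide the mass of each point among its visits, obtaining positive masses $\pi_1,\ldots,\pi_s$. Let $\Sigma$ be the sum of $N$ independent uniform variables, and divide $\R$ into consecutive intervals to which $\Sigma$ gives these masses. For large $N$, every interval of length $1$ has probability less than $\min_i\pi_i$, so each of our intervals is longer than $1$. Output $x^i$ when $\Sigma$ lies in the $i$-th interval. Changing one input moves $\Sigma$ by at most $1$, and so moves the output by at most one step of the walk.
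\end{proof}

\section{Discussions}

The couplings behind Theorem \ref{zhang} cannot in general be replaced by one change of variables. On a long path, every such replacement multiplies the denominator by at least $(1+o(1))\log_2n$, even if average changes are counted instead of worst-case ones. The obstruction concerns the joint behaviour of many statistics, since by Theorem \ref{scalar} each one separately loses only a constant factor.

Theorem \ref{scalar} assumes equal coefficients. Applied with $c=\max_vc_v$, it can be wasteful, and we do not know whether the denominator of Theorem \ref{zhang} can be recovered up to a constant for arbitrary $\bc$. It would also be interesting to know how the loss grows when several statistics must be represented jointly.

The state spaces in Theorem \ref{finite} grow very quickly with $n$. We leave open whether binary $1$-dependent sequences, or the colourings of \cite{HL}, admit representations with $\sum_jb_j^2=O(n)$. Finitely dependent processes are known to be finitary factors of independent ones \cite{Spinka}, but this does not bound the effect of changing an input. For other uses of Lipschitz maps in the Hamming metric, see \cite{BCS}. Treedepth also appears as the number of rounds in exact parallel sampling of Markov fields \cite{TGL}, where the graph encodes conditional rather than marginal independence.

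\begin{thebibliography}{99}

\bibitem{AGKV} J. Aaronson, D. Gilat, M. Keane and V. de Valk, An algebraic construction of a class of one-dependent processes, \emph{Ann. Probab.} 17 (1989), 128--143.

\bibitem{BP} J. Barrett and S. Pironio, Popescu--Rohrlich correlations as a unit of nonlocality, \emph{Phys. Rev. Lett.} 95 (2005), 140401.

\bibitem{BCS} I. Benjamini, G. Cohen and I. Shinkar, Bi-Lipschitz bijection between the Boolean cube and the Hamming ball, \emph{Israel J. Math.} 212 (2016), 677--703.

\bibitem{Bob} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, \emph{Ann. Probab.} 25 (1997), 206--214.

\bibitem{BGM} R. M. Burton, M. Goulet and R. Meester, On 1-dependent processes and $k$-block factors, \emph{Ann. Probab.} 21 (1993), 2157--2168.

\bibitem{Caf} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, \emph{Comm. Math. Phys.} 214 (2000), 547--563.

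\bibitem{Erd} P. Erd\H os, On extremal problems of graphs and generalized graphs, \emph{Israel J. Math.} 2 (1964), 183--190.

\bibitem{ER} P. Erd\H os and R. Rado, A combinatorial theorem, \emph{J. London Math. Soc.} 25 (1950), 249--255.

\bibitem{Evans} R. J. Evans, Latent-free equivalent mDAGs, arXiv:2209.06534.

\bibitem{Fritz} T. Fritz, Beyond Bell's theorem: correlation scenarios, \emph{New J. Phys.} 14 (2012), 103001.

\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, A tail bound for read-$k$ families of functions, \emph{Random Structures Algorithms} 47 (2015), 99--108.

\bibitem{Harper} L. H. Harper, On an isoperimetric problem for Hamming graphs, \emph{Discrete Appl. Math.} 95 (1999), 285--309.

\bibitem{HL} A. E. Holroyd and T. M. Liggett, Finitely dependent coloring, \emph{Forum Math. Pi} 4 (2016), e9.

\bibitem{Jan} S. Janson, Large deviations for sums of partly dependent random variables, \emph{Random Structures Algorithms} 24 (2004), 234--248.

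\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{NO} J. Ne\v set\v ril and P. Ossona de Mendez, Tree-depth, subgraph coloring and homomorphism bounds, \emph{European J. Combin.} 27 (2006), 1022--1041.

\bibitem{Paulin} D. Paulin, Concentration inequalities for Markov chains by Marton couplings and spectral methods, \emph{Electron. J. Probab.} 20 (2015), no.~79.

\bibitem{PR} S. Popescu and D. Rohrlich, Quantum nonlocality as an axiom, \emph{Found. Phys.} 24 (1994), 379--385.

\bibitem{Spinka} Y. Spinka, Finitely dependent processes are finitary, \emph{Ann. Probab.} 48 (2020), 2088--2117.

\bibitem{TGL} T. Y. Tsui, J. Gu and L. Liu, The lattice of transition laws, arXiv:2610.11216.

\bibitem{Zhang} R.-R. Zhang, When Janson meets McDiarmid: Bounded difference inequalities under graph-dependence, \emph{Statist. Probab. Lett.} 181 (2022); arXiv:2110.05374.

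\bibitem{ZLWW} R.-R. Zhang, X. Liu, Y. Wang and L. Wang, McDiarmid-type inequalities for graph-dependent variables and stability bounds, \emph{Advances in Neural Information Processing Systems} 32 (2019).

\end{thebibliography}

\end{document}
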